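# A Short Proof of Perfect Simulation in Deep Neural Cryptography

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ReLU network which computes a cipher correctly on bits may reveal its key when it is queried on real numbers. Gerault, Hambitzer, Ronen and Shamir showed that in exact arithmetic, a constant number of extra layers and a linear number of extra neurons suffice to make every real query perfectly simulatable from a binary one. Their proof, like an earlier one from learning theory, rounds the input approximately, detects where the rounding fails, and suppresses the output there. In this paper we obtain the same guarantee without any of these steps. We feed the raw input to the network and cap its output, and security follows from a single Lipschitz inequality. The construction applies to every correct ReLU network with public bounds on its depth, width and weights, at the price of one large constant, of polynomial bit length. We also give a condensed proof of the theorem for the original transformation, which needs no additional assumption but retains the original case distinction. In both cases the simulator makes one query and multiplies the answer by a public number.

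**Keywords:** Deep neural cryptography, ReLU networks, secure implementation, perfect simulation.

## 1 Introduction

Cryptographic primitives are specified on bits, while deep neural networks (DNNs) compute on real numbers. A DNN which implements AES must therefore answer questions that the designers of AES never considered, such as what happens when one plaintext bit moves from 0 to 0.01. Gerault, Hambitzer, Ronen and Shamir [3] showed that in natural implementations these answers give away the key. Their main theorem provides a general remedy. Any correct implementation $\mathcal D$ of a primitive $\mathcal B$ can be wrapped in a few layers so that an attacker with real-valued queries is perfectly simulated by one with binary queries to $\mathcal B$.

Their wrapper has three cooperating parts. An input sanitizer rounds the coordinates to bits, and since it is continuous, it must fail on some "unsafe" region. A mask detects this region. An output sanitizer bounds the outputs so that the mask can erase them. The proof then treats safe and unsafe queries separately.

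**Tolerating the Error.** Our starting point is that $\mathcal D$ does not have to be evaluated on bits at all. Each of its outputs is within some publicly known distance $e$ of the correct bit, where $e$ is proportional to the distance from the query to the nearest binary point. Subtract $e$ from the output. A perturbed 0 is now at most $0$, and a perturbed 1 is at least $1-2e$. Cutting the result off at these two levels leaves no trace of the perturbation. This is the whole argument, and it is the same for every real query.

**Contributions.** Working in exact arithmetic, as in [3], we make the following contributions:

1. Proving the existence of a correct and perfectly simulatable blackbox transformation from one inequality, with no input sanitization and no unsafe region (Theorem 1(a)). The transformation adds a single layer to any network with at least two hidden layers. It uses a public Lipschitz bound as a weight, and this bound can be exponential in the depth.
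2. Proving Theorem 1 of [3] for its own transformation, under its own hypotheses, from a closed formula for the protected network (Theorem 1(b)). The formula replaces the branching simulator of [3], and its separate treatments of correctness and of signature verification.

The new argument is the one in item 1. Item 2 streamlines the known argument, and we do not claim that it rests on a different idea.

## 2 Related Work

### Lifting Boolean Functions to Real Inputs

Apart from [3], the closest work is the lift of Daniely and Vardi [2], in the general form given by Chen, Gollakota, Klivans and Meka [1, Section 1.2]. It combines a continuous approximation $\widetilde{\mathrm{sign}}$ with a penalty $\mathrm{bad}$ which is large wherever the approximation is inexact, so that

$$\mathtt{ReLU}\big(f(\widetilde{\mathrm{sign}}(z))-\mathrm{bad}(z)\big)=\mathtt{ReLU}\big(f(\mathrm{sign}(z))-\mathrm{bad}(z)\big).$$

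In [1, Section 6], this identity is used to answer real queries with binary queries to a pseudorandom function. It is the shortest earlier proof of such a simulation result that we know of, and our proof of Theorem 1(b) follows the same pattern. Our proof of Theorem 1(a) needs neither an approximate sign function nor a penalty matched to it. It does not improve the hardness results of [1,2], which concern polynomially bounded weights.

The idea of querying the nearest binary point appears in both [1] and [3]. The latter also describes its output informally as an interpolation between the correct value and zero, which our formula makes explicit.

### Lipschitz Bounds for Neural Networks

Bounding the Lipschitz constant of a network layer by layer is standard [6], as is using such a bound to certify that a decision is constant near a given input [7]. We use it to make the numerical output independent of everything except that decision. Our cap is a cone around each binary point. Such cones appear in McShane's extension of Lipschitz functions [5] and, inside the unit cube, as the narrow corner functions of [3, Appendix A].

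### Finite Precision

Kim and Lee [4] give a floating-point attack on the protected AES implementation of [3]. Such attacks lie outside the model of the theorem, and we make no claim about floating-point evaluation of either transformation.

## 3 Preliminaries

### 3.1 Basic Definitions and Notations

A *DNN* is a composition of affine maps and coordinatewise applications of $\mathtt{ReLU}(x)=\max\{0,x\}$. For $p\in\mathbb R^n$, we denote by $\lfloor p\rceil\in\{0,1\}^n$ the nearest binary point, whose $i$-th bit is 1 exactly when $p_i\ge 1/2$.

### 3.2 The Threat Model

We use the model of [3]. For each key $k$, a primitive is a function $\mathcal B_k:\{0,1\}^n\to\{0,1\}^m$, and an implementation is a DNN $\mathcal D_k:\mathbb R^n\to\mathbb R^m$. We usually omit the key.

**Definition 1 (Correctness).** *An implementation is* correct *if it agrees with $\mathcal B$ on $\{0,1\}^n$ for every key.*

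The attacker chooses real queries adaptively and sees the exact answers. Running times can be measured either in bit operations, for rational queries, or in exact operations on real numbers.

**Definition 2 (Lipschitz Bound).** *A* Lipschitz bound *for $\mathcal D$ is a public integer $L$, of polynomial bit length, such that for all keys and all $p,q\in\mathbb R^n$,*

$$\|\mathcal D(p)-\mathcal D(q)\|_1\le L\,\|p-q\|_1 .$$

Such a bound follows from the size of the network alone. Let $d,s,W$ be positive integers such that, for every key, $\mathcal D$ has at most $d$ affine maps, each with at most $s$ outputs and with weights of magnitude at most $W$. Each affine map stretches $\ell_1$ distances by a factor of at most $sW$, and $\mathtt{ReLU}$ does not stretch them. We can thus take

$$L=(sW)^d .$$

This number has polynomial bit length for every implementation of polynomial size whose weights have polynomial bit length.

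## 4 Transformations and Security Proof

We first describe our transformation and then recall that of [3]. We will show that each of them outputs the correct answer at the nearest binary point, scaled by a number which does not depend on the key.

### 4.1 The Capping Transformation

Given a Lipschitz bound $L$, let $e(p)=L\,\|p-\lfloor p\rceil\|_1$. We define the *capped network* $\mathcal D_C$ by

$$\mathcal D_C(p)_j=\mathtt{ReLU}\Big(\min\big\{\mathcal D(p)_j-e(p),\ 1-2e(p)\big\}\Big),\qquad j=1,\dots,m, \tag{1}$$

and its *scale* by $w_C(p)=\mathtt{ReLU}(1-2e(p))$.

**Transformation Overhead.** The function (1) is a DNN, since

$$e(p)=L\sum_{i}\big(\mathtt{ReLU}(-p_i)+\mathtt{ReLU}(p_i)-\mathtt{ReLU}(2p_i-1)+\mathtt{ReLU}(2p_i-2)\big),$$

$$\mathcal D_C(p)_j=\mathtt{ReLU}\big(\mathcal D(p)_j-e(p)\big)-\mathtt{ReLU}\big(\mathcal D(p)_j-e(p)-w_C(p)\big).$$

Indeed, the $i$-th summand in the first line is $\min\{|p_i|,|p_i-1|\}$, and both the second line and (1) clip $\mathcal D(p)_j-e(p)$ to the interval $[0,w_C(p)]$.

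The transformation touches only the inputs and outputs of $\mathcal D$, and adds $4n+2m+1$ ReLUs. The values $e$ and $w_C$ take two layers, which run in parallel with $\mathcal D$. Hence only one layer is added when $\mathcal D$ has at least two hidden layers. The count given in [3] is $6n+3m$ ReLUs and three layers. Neither count charges for wires which carry a value past $\mathcal D$.

### 4.2 The Original Transformation

The transformation of [3] uses the functions

$$\mathtt{STEP}(x)=3\big(\mathtt{ReLU}(x-\tfrac13)-\mathtt{ReLU}(x-\tfrac23)\big),$$

$$\mathtt{RECT}(x)=3\big(\mathtt{ReLU}(x)-\mathtt{ReLU}(x-\tfrac13)-\mathtt{ReLU}(x-\tfrac23)+\mathtt{ReLU}(x-1)\big).$$

The ramp $\mathtt{STEP}$ is at most 1, and equals $\lfloor x\rceil$ outside $[\frac13,\frac23]$. The trapezoid $\mathtt{RECT}$ is nonnegative, equals 1 on $[\frac13,\frac23]$, and vanishes at 0 and 1. With $\mathtt{MASK}(p)=\sum_i\mathtt{RECT}(p_i)$, and with $\mathtt{STEP}$ applied coordinatewise, Algorithm 7 of [3] computes

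$$\mathcal D_S(p)_j=\mathtt{ReLU}\Big(\mathtt{STEP}\big(\mathcal D(\mathtt{STEP}(p))_j\big)-\mathtt{MASK}(p)\Big). \tag{2}$$

We define its scale by $w_S(p)=\mathtt{ReLU}(1-\mathtt{MASK}(p))$.

### 4.3 Correctness and Security Proof

To see the cap at work, consider the one-bit XOR $\mathcal D_k(x)=|x-k|$, with $L=1$. For $0<\epsilon<1/2$, the queries $\pm\epsilon$ give equal answers when $k=0$, and the different answers $1\mp\epsilon$ when $k=1$. The first attack of [3] traces this difference through the cipher. After capping, both answers are $0$ when $k=0$, and both are $1-2\epsilon$ when $k=1$, so they are just the answer at $x=0$ multiplied by $1-2\epsilon$. The general case is no harder.

**Theorem 1 (Perfect Simulation).** *Let $\mathcal D$ be a correct implementation of $\mathcal B$, evaluated in exact arithmetic. Let $(\mathcal T,w)$ be either*

- *(a) the capped network and its scale $(\mathcal D_C,w_C)$, built from a Lipschitz bound for $\mathcal D$; or*
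- *(b) the network of [3] and its scale $(\mathcal D_S,w_S)$, with no further assumption on $\mathcal D$.*

*Then for every key and every $p\in\mathbb R^n$,*

$$\mathcal T(p)=w(p)\cdot\mathcal B(\lfloor p\rceil). \tag{3}$$

*Consequently, $\mathcal T$ is correct, and for every probabilistic polynomial-time adversary $\mathcal A$ there is a probabilistic polynomial-time adversary $\mathcal A'$, making the same number of queries, such that for every key the outputs of $\mathcal A^{\mathcal T}$ and $\mathcal A'^{\mathcal B}$ have statistical distance zero.*

> **Algorithm 1** Simulator
>
> **Input:** A query $p\in\mathbb R^n$ and oracle access to $\mathcal B$.
>
> 1: **return** $w(p)\cdot\mathcal B(\lfloor p\rceil)$

*Proof.* Fix a key, a query $p$ and an output position $j$, and let $\beta$ be the bit $\mathcal B(\lfloor p\rceil)_j=\mathcal D(\lfloor p\rceil)_j$.

*Equation (3) for $\mathcal D_C$.* Write $e=e(p)$. The Lipschitz bound gives

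$$|\mathcal D(p)_j-\beta|\le e .$$

If $\beta=0$, then $\mathcal D(p)_j-e\le0$, so (1) equals $0$. If $\beta=1$, then $\mathcal D(p)_j-e\ge1-2e$, so (1) equals $\mathtt{ReLU}(1-2e)=w_C(p)$.

*Equation (3) for $\mathcal D_S$.* Write $M=\mathtt{MASK}(p)\ge0$. If $M\ge1$, both sides of (3) vanish, since $\mathtt{STEP}\le1$. Otherwise no $p_i$ lies in $[\frac13,\frac23]$, so $\mathtt{STEP}(p)=\lfloor p\rceil$, and (2) equals $\mathtt{ReLU}(\beta-M)=\beta\cdot\mathtt{ReLU}(1-M)$.

*Correctness and simulation.* On binary inputs $w(p)=1$ and $\lfloor p\rceil=p$, so (3) shows that $\mathcal T$ is correct. Let $\mathcal A'$ run $\mathcal A$ and answer each of its queries by Algorithm 1. This takes one binary query and polynomial time, and does not use the key. By (3), for each key and each choice of random coins, $\mathcal A$ receives the same answers in both executions, and hence produces the same output. ∎

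**Control Bits.** The proof treats all input coordinates alike. It therefore covers inputs which select a mode of operation, such as a bit which chooses between encryption and decryption.

**Signature Verification.** Suppose that $\mathcal B$ is a verifier which outputs 1 on valid message-signature pairs and 0 on all others. By (3), $\mathcal T(p)\ne0$ implies $\mathcal B(\lfloor p\rceil)=1$. Anyone who finds a real-valued signature with a nonzero output on a binary message can thus round it to a valid signature on that message.

## 5 Conclusion

In exact arithmetic, a correct DNN implementation can be protected against real-valued queries without sanitizing its inputs. It suffices to know a Lipschitz bound and to cut the outputs off accordingly, and the security proof then consists of one inequality. The original transformation satisfies a product formula of the same form, and its sanitization layers allow it to do so with added weights of constant size.
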